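\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\T}{\mathcal T}

\begin{document}
\title{Real eigenpairs of regular simplex tensors:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular simplex tensor is the sum of the $d$-th outer powers of the $n+1$ unit vertices of a centred regular simplex in $\R^n$. Czapli\'nski, Raasch and Steinberg characterized all real normalized eigenpairs of this tensor for $n,d\ge2$. We give a short, self-contained proof of their theorem. In suitable barycentric coordinates, a vector is an eigenvector exactly when one fixed polynomial takes the same value at all of its nonzero coordinates. This polynomial is an average of $(d-2)$-th powers of affine functions. It is therefore constant for $d=2$, strictly increasing for odd $d$ and strictly convex for even $d\ge4$, and these are the three cases of the theorem.
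\end{abstract}

\section{Introduction}
Eigenvectors of symmetric tensors, as defined by Lim \cite{Lim05} and Qi \cite{Qi05}, arise in rank-one approximation and in the computation of tensor decompositions. They solve a nonlinear system of equations, and complete descriptions are available only for structured tensors.

The model case is that of orthogonally decomposable (odeco) tensors \cite{Rob16}. For instance, $\mathbf x\ne\mathbf 0$ is an eigenvector of $\sum_k\mathbf e_k^{\otimes d}$ if and only if $x_k^{d-2}$ has the same value for all nonzero coordinates $x_k$. If the orthonormal basis is replaced by a tight frame \cite{ORS16}, the eigenvector equations are coupled. A basic example is the \emph{regular simplex tensor}
\begin{equation}\label{eq:T}
\T:=\sum_{k=1}^{n+1}\bv_k^{\otimes d},\qquad n,d\ge2,
\end{equation}
where the unit vectors $\bv_k\in\R^n$ are the vertices of a centred regular simplex. Muller, Robeva and Usevich \cite{MRU22} studied the generators $\bv_k$ as fixed points of the tensor power iteration for $\T$.

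All real eigenpairs of $\T$ were characterized by Czapli\'nski, Raasch and Steinberg \cite[Theorem 10]{CRS22}. Their proof reduces the problem to one cone by a permutation lemma, eliminates the eigenvalue, and solves the resulting coupled system by a detailed study of auxiliary functions in one and several variables.

The shortest alternative we know is due to Wang \cite[Section 3 and Lemma 1]{Wan23}, whose analysis is used in \cite{WGZ23} to study robustness. Wang passes to a sphere in a hyperplane of $\R^{n+1}$ and introduces two Lagrange multipliers $\alpha,\beta$. The coordinates of a critical point are then roots of $x^{d-1}-\alpha x-\beta$. Counting real roots shows that they take at most two values for odd $d$ and at most three for even $d$, and the two-valued case is solved from the constraints. This recovers part of the theorem. It does not give the parametrization of the three-valued eigenvectors, the threshold $s^*$ that separates their coordinates, or their eigenvalues.

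In this paper, we prove the whole theorem from two identities. The first shows that the odeco criterion above remains true for $\T$, with $x^{d-2}$ replaced by a polynomial $p$ that depends only on $n$ and $d$. The second writes $p$ as an average of $(d-2)$-th powers. No multipliers, symmetry reduction or polynomial systems are needed.

The barycentric coordinates, the polynomial $p$ and the splitting of the coordinates at $s^*$ are taken from \cite{CRS22}, where the equality of the values $p(s_k)$ appears within the proof of Proposition 6. Treating all $n+1$ indices alike is also a feature of \cite{Wan23}. The averaging formula is the first-order case of the classical Hermite--Genocchi formula for divided differences \cite{dB05}. Our contribution is to combine these ingredients so that the remaining steps of the earlier proofs become unnecessary.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:eigen} proves the theorem for all $n,d\ge2$ and then evaluates it for $n=2$ and for $d=4$.

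\section{Preliminaries and notation}\label{sec:prelim}
\subsection{Simplex frames}
Throughout, $\bv_1,\ldots,\bv_{n+1}\in\R^n$ are unit vectors with $\langle\bv_j,\bv_k\rangle=-\frac1n$ for $j\ne k$. Unmarked sums run over $1,\ldots,n+1$. For real numbers $c_j$, we have
\begin{equation}\label{eq:gram}
\Big\langle\sum_j c_j\bv_j,\bv_k\Big\rangle=\frac1n\Big((n+1)c_k-\sum_jc_j\Big).
\end{equation}
Hence $\sum_k c_k\bv_k=\mathbf 0$ if and only if all $c_k$ are equal. In particular, $\sum_k\bv_k=\mathbf 0$, and any $n$ of the $\bv_k$ form a basis of $\R^n$.

Given a unit vector $\bv=\sum_kc_k\bv_k$, we may subtract $\min_jc_j$ from every coefficient without changing $\bv$. Dividing by the sum of the new coefficients gives
\begin{equation}\label{eq:coord}
\bv=\frac{\bz}{\|\bz\|},\qquad \bz=\sum_ks_k\bv_k,\qquad \sum_ks_k=1,\qquad\min_ks_k=0.
\end{equation}

\subsection{Tensor eigenvalues}
Contracting the tensor \eqref{eq:T} with $\bz\in\R^n$ in $d-1$ modes gives
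\[
\T\cdot\bz^{d-1}=\sum_k\langle\bz,\bv_k\rangle^{d-1}\bv_k.
\]
We call $\bz\ne\mathbf 0$ an \emph{eigenvector} with \emph{eigenvalue} $\mu\in\R$ if $\T\cdot\bz^{d-1}=\mu\bz$. Nonzero multiples of eigenvectors are eigenvectors. The eigenvalue of a unit eigenvector $\bv$ is
\begin{equation}\label{eq:rayleigh}
\mu=\langle\T\cdot\bv^{d-1},\bv\rangle=\sum_k\langle\bv,\bv_k\rangle^d.
\end{equation}

\section{Eigenpairs of regular simplex tensors}\label{sec:eigen}
\subsection{Generic theory}
Let $n,d\ge2$. As in \cite{CRS22}, we put
\[
g(s):=\big((n+1)s-1\big)^{d-1}-(-1)^{d-1},\qquad p(s):=\frac{g(s)}{s}.
\]
Since $g(0)=0$, the quotient $p$ is a polynomial. It decouples the eigenvector equation.

\begin{lemma}\label{lem:diag}
Let $\bz=\sum_ks_k\bv_k$, where the $s_k$ sum to $1$ and are not all equal. Then
\begin{equation}\label{eq:diag}
\T\cdot\bz^{d-1}=n^{1-d}\sum_kp(s_k)\,s_k\bv_k.
\end{equation}
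If $p$ takes the same value at all nonzero $s_k$, then $\bz$ is an eigenvector. The converse holds if some $s_k$ is zero.
\end{lemma}
\begin{proof}
By \eqref{eq:gram}, we have $n^{d-1}\langle\bz,\bv_k\rangle^{d-1}=p(s_k)s_k+(-1)^{d-1}$. Multiply by $\bv_k$ and sum over $k$. The constant drops out because $\sum_k\bv_k=\mathbf 0$, which gives \eqref{eq:diag}. As $\bz\ne\mathbf 0$, the second claim follows. If some $s_k$ is zero, the $\bv_k$ with $s_k\neq0$ are linearly independent. Comparing coefficients in $\T\cdot\bz^{d-1}=\mu\bz$ then gives $p(s_k)=n^{d-1}\mu$ for all these $k$.
\end{proof}

It remains to see how often $p$ can take a given value.

\begin{lemma}\label{lem:p}
If $d=2$, then $p\equiv n+1$. If $d$ is odd, $p$ is strictly increasing. If $d\ge4$ is even, $p$ is strictly convex and attains its minimum at a point $s^*\in[\frac1n,\frac2{n+1})$.
\end{lemma}
\begin{proof}
Since $g(0)=0$,
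\begin{equation}\label{eq:average}
p(s)=\int_0^1g'(\theta s)\,d\theta=(d-1)(n+1)\int_0^1\big((n+1)\theta s-1\big)^{d-2}\,d\theta.
\end{equation}
For each $\theta>0$, the last integrand is a function of $s$ which is equal to $1$ if $d=2$, strictly increasing if $d$ is odd, and strictly convex if $d\ge4$ is even. Integration preserves these properties.

To locate the minimum for even $d\geq4$, put $t:=(n+1)s-1$. Then
\begin{equation}\label{eq:geom}
\frac{p(s)}{n+1}=\frac{t^{d-1}+1}{t+1}=1+\sum_{j=1}^{d/2-1}\big(t^{2j}-t^{2j-1}\big).
\end{equation}
The $j$-th summand has derivative $t^{2j-2}(2jt-2j+1)$, which is nonpositive at $t=\frac12$ and positive at $t=1$. So $p'$ has a zero $s^*$ with $\frac{3}{2(n+1)}\le s^*<\frac2{n+1}$, and $\frac1n\le\frac3{2(n+1)}$ because $n\ge2$.
\end{proof}

The characterization can now be read off. For $K\subset\{1,\ldots,n+1\}$, we write $\bv_K:=\sum_{k\in K}\bv_k$.

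\begin{theo}[{\cite[Theorem 10]{CRS22}}]\label{theo:main}
Let $n,d\ge2$, let $\T$ be the tensor \eqref{eq:T}, and let $\bv\in\R^n$ be a unit vector.
\begin{enumerate}[(i)]
\item If $d=2$, then $\bv$ is an eigenvector with eigenvalue $1+\frac1n$.
\item If $d\ge3$ is odd, then $\bv$ is an eigenvector if and only if
\begin{equation}\label{eq:first}
\bv=\frac{\bv_K}{\|\bv_K\|}=\frac{\bv_K}{\sqrt{m(n+1-m)/n}}
\end{equation}
for a set $K\subset\{1,\ldots,n+1\}$ of cardinality $m$ with $1\le m\le n$. Its eigenvalue is
\begin{equation}\label{eq:mufirst}
\mu=\frac{(n+1-m)^{d-1}+(-1)^dm^{d-1}}{n^{d/2}\big(m(n+1-m)\big)^{d/2-1}}.
\end{equation}
This is zero exactly when $2m=n+1$, and hence never when $n$ is even.
\item If $d\ge4$ is even, then $\bv$ is an eigenvector if and only if it has the form \eqref{eq:first}, with eigenvalue \eqref{eq:mufirst}, or the form
\begin{equation}\label{eq:second}
\bv=\frac{a\bv_{K_1}+b\bv_{K_2}}{\|a\bv_{K_1}+b\bv_{K_2}\|}
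=\frac{a\bv_{K_1}+b\bv_{K_2}}{\sqrt{\big((n+1)(m_1a^2+m_2b^2)-1\big)/n}}.
\end{equation}
Here $K_1,K_2\subset\{1,\ldots,n+1\}$ are disjoint nonempty sets of cardinalities $m_1,m_2$, and, with $s^*\in[\frac1n,\frac2{n+1})$ from Lemma \ref{lem:p},
\begin{equation}\label{eq:ab}
0<a\le s^*<b\le1,\qquad m_1a+m_2b=1,\qquad p(a)=p(b).
\end{equation}
The eigenvalue of \eqref{eq:second} is
\begin{equation}\label{eq:musecond}
\mu=\frac{m_1\big((n+1)a-1\big)^d+m_2\big((n+1)b-1\big)^d+n+1-m_1-m_2}{n^{d/2}\big((n+1)(m_1a^2+m_2b^2)-1\big)^{d/2}}.
\end{equation}
In both cases, the eigenvalue is positive.
\end{enumerate}
\end{theo}
\begin{proof}
Write $\bv$ as in \eqref{eq:coord}. If $d=2$, then \eqref{eq:diag} reads $\T\cdot\bz=\frac{n+1}n\bz$, which is (i).

Let $d\ge3$ and let $\bv$ be an eigenvector. By Lemma \ref{lem:diag}, $p$ takes the same value at all nonzero $s_k$. By Lemma \ref{lem:p}, these $s_k$ are either all equal, or $d$ is even and they take two values $a<s^*<b$. The first case is \eqref{eq:first}, and the second is \eqref{eq:second} with \eqref{eq:ab}.

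Conversely, \eqref{eq:first} and \eqref{eq:second} are the normalizations of $\bz=\bv_K/m$ and $\bz=a\bv_{K_1}+b\bv_{K_2}$. The coefficients $s_k$ of these vectors sum to $1$ and are not all equal, and $p$ is constant on the nonzero ones. So they are eigenvectors by Lemma \ref{lem:diag}.

Finally, \eqref{eq:gram} and \eqref{eq:rayleigh} give
\[
\|\bz\|^2=\frac{(n+1)\sum_ks_k^2-1}{n},\qquad
\mu=\frac{\sum_k\big((n+1)s_k-1\big)^d}{n^{d/2}\big((n+1)\sum_ks_k^2-1\big)^{d/2}}.
\]
For $\bz=a\bv_{K_1}+b\bv_{K_2}$, these are the norm in \eqref{eq:second} and the eigenvalue \eqref{eq:musecond}. For $\bz=\bv_K/m$ and $\ell:=n+1-m$, they become $\|\bz\|^2=\ell/(mn)$ and
\[
\mu=\frac{m(\ell/m)^d+(-1)^d\ell}{n^{d/2}(\ell/m)^{d/2}}=\frac{\ell^{d-1}+(-1)^dm^{d-1}}{n^{d/2}(m\ell)^{d/2-1}},
\]
as claimed. For odd $d$, this vanishes exactly when $\ell=m$. For even $d$, every eigenvalue is positive by \eqref{eq:rayleigh}, since the $\bv_k$ span $\R^n$.
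\end{proof}

\begin{remark}
\upshape
Allowing the zero coordinate in \eqref{eq:coord} to occupy any position removes the permutation argument of \cite[Lemma 2]{CRS22}. Formula \eqref{eq:average} and the criterion in Lemma \ref{lem:diag} replace the derivative analysis, the multivariate convexity argument and the coupled system in \cite[Lemma 5 and Proposition 6]{CRS22}. In \cite{Wan23}, the coordinates are roots of a polynomial whose two coefficients depend on the unknown eigenvector. Here they lie in a level set of one fixed polynomial, so necessity, sufficiency and the threshold $s^*$ all come from the same two lemmas.
\end{remark}

\subsection{Special case $n=2$}
For $n=2$ and even $d\ge4$, the equation $p(a)=p(b)$ is easily solved. By \eqref{eq:coord}, it suffices to consider $m_1=m_2=1$, with $0<a<b$ and $a+b=1$. Put $t:=3a-1<\frac12$, so that $3b-1=1-t$. Then \eqref{eq:geom} gives
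\[
p(a)-p(b)=3t(1-t)\sum_{j=1}^{d/2-1}\big((1-t)^{2j-2}-t^{2j-2}\big).
\]
If $d=4$, the sum is zero, and every unit vector is an eigenvector. If $d\ge6$, the sum is positive because $1-t>|t|$, so that $t=0$. Besides the vectors $\pm\bv_k$ from \eqref{eq:first}, the only unit eigenvectors are then $(\bv_j+2\bv_k)/\sqrt3$ for $j\ne k$, with eigenvalue $3^{d/2}2^{1-d}$. This recovers the lists for even $d\ge4$ in \cite[Theorem 12]{CRS22}.

\subsection{Special case $d=4$}
For $d=4$ and any $n\ge2$, the right-hand side of \eqref{eq:geom} is $t^2-t+1$, which is symmetric about $t=\frac12$. Thus $s^*=\frac3{2(n+1)}$, and \eqref{eq:ab} becomes the linear problem
\[
a+b=\frac3{n+1},\qquad m_1a+m_2b=1,\qquad 0<a<b.
\]
If $m_1\ne m_2$, it has at most one solution. For example, $n=3$ and $(m_1,m_2)=(2,1)$ give $(a,b)=(\frac14,\frac12)$ and $\mu=\frac89$. If $m_1=m_2$, it is solvable exactly when $3m_1=n+1$, and then every $a\in(0,s^*)$ occurs. So for $d=4$ there is a continuum of unit eigenvectors whenever $3$ divides $n+1$. In particular, the finite count in \cite[Lemma 1(iv)]{Wan23} does not apply in these cases.

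\section{Conclusion}
For all $n,d\ge2$, the real eigenvectors of the regular simplex tensor are determined by the level sets of a single polynomial $p$, and formula \eqref{eq:average} gives the shape of $p$. For even $d\ge6$ and $n\ge3$, the second family of eigenvectors remains described by the conditions \eqref{eq:ab}, as in \cite{CRS22}. It would be interesting to determine the number of their solutions for each pair $(m_1,m_2)$. We have not considered robustness under the tensor power iteration, for which we refer to \cite{MRU22,CRS22,WGZ23}.

\end{document}
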